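# A nearly quadratic communication bound for Gaussian clustering in tree-like sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Gossip lets a sensor network average its readings with short messages, and it has been proposed as a way to cluster them at a similar cost. We show that in high dimension, on tree-like networks, no protocol achieves this. Each node holds one independent sample in $\mathbb R^d$, and $N$ bounds the dimension, the number of nodes and the number of steps. We exhibit mixtures of $O(\log^{3/2}N)$ well-separated Gaussians with the following property. On any network of treewidth $w\le cd/\log^5N$, a protocol that distinguishes them from a single Gaussian, or finds the line through their means, has a node whose communication history takes $\Omega(d^2/(w\log^6N))$ bits to describe. The bound is unconditional, and it allows arbitrary two-way interaction, shared randomness and unlimited local computation. For constant treewidth and at least $Cd\log N$ nodes, forwarding raw data matches it up to a factor polylogarithmic in $N$. The proof goes through a generic lower bound for hidden linear constraints. For parities, we give a two-way protocol showing that the generic bound's dependence on the network size is nearly optimal.

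**Keywords** Sensor networks · Distributed clustering · Gaussian mixtures · Communication lower bounds

## 1 Introduction

Eyal, Keidar and Rom [9] point out a circularity in distributed clustering. Summarizing the clusters is an averaging task once the values are labeled, and labeling is a local task once the summaries are known, but the network starts with neither. Their algorithm lets neighbors repeatedly exchange and merge small summaries. They prove that it converges, and they evaluate its output by simulation. This leaves a basic question: can free interaction among neighbors find the true clusters at roughly the cost of averaging?

We answer negatively for high-dimensional data on lines, rings, trees and other networks of small treewidth. Our instances are mixtures of polylogarithmically many Gaussians in $\mathbb R^d$, and each is described by one unit vector and one scalar. Both halves of the circularity are cheap for them. Given the labels, a bounded-degree tree computes all centroids with nearly $d$ bits per node. Given the centroids, all nodes label themselves correctly with high probability. Nevertheless, with polynomially many nodes and steps, merely detecting the clusters costs some node nearly $d^2$ bits. For that price it could collect enough raw values to solve the problem alone.

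The two standard routes to such a bound are closed. The first cuts the network and treats each side as one player. Here, each side of a balanced cut may hold far more data than the problem requires, so the two players need not talk at all. The second reduces to streaming. But a subnetwork can hold a private conversation, keep the outcome, and answer questions about it later. Section 4.1 shows that this saves exponentially many samples, compared with streaming, for learning parities.

Our proof works at all scales of the network simultaneously. We show that what a subnetwork reveals across its boundary is explained by a short list of linear constraints on the hidden parameter. When subnetworks are joined, their lists can be shortened back to the original length, at a small cost in the unpredictability of future entries. This cost is paid only logarithmically many times. To reach mixtures with few components, we combine this argument with the reverse Minkowski theorem [17].

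The result concerns high dimension and small treewidth. It says nothing about complete graphs or low-dimensional data. It also does not exclude algorithms that send full covariance matrices, since one such matrix already has order $d^2$ entries.

Our contributions are:

- A generic per-node lower bound for arbitrary protocols on networks of small treewidth (stated in Sect. 4, proved in Sect. 6).
- A nearly tight bound for Gaussian clustering on networks of constant treewidth (Sects. 3.2 and 5).
- A two-way protocol for parities that nearly matches the generic bound (Sect. 4.1).

## 2 Related work

Kempe et al. [12] compute averages by gossip. Kowalczyk and Vlassis [13] iterate such averages to run EM, and Eyal et al. [9] replace the iterations by one run of splits and merges. Balcan et al. [1] approximate the $k$-means objective on general topologies. Such an approximation need not reveal clusters that differ along only one of many directions.

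Our mixtures are the "parallel pancakes" of Diakonikolas et al. [7], in the periodic form of Bruna et al. [5]. Those works prove hardness for statistical queries and under lattice assumptions, respectively. Gupte et al. [11] derive conditional hardness for few components from Learning With Errors. Our conversion from modular constraints to mixtures uses the Gaussian smoothing technique of this literature.

Raz [16] proved that learning parities in one pass requires quadratic memory or exponentially many samples. Lyu et al. [15] extended this to constantly many passes, and [20] treats larger numbers of passes. The closest result to ours is in [19]. In a suitable parameter range, it shows that a single-pass tester for mixtures of $k$ Gaussians, given $n$ samples, needs $\Omega(d^2/n^{2/k})$ bits. A single pass is a protocol on a line that uses each link once. That bound covers smaller $k$ than ours, while ours permits arbitrary interaction.

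Dudeja and Hsu [8] obtain lower bounds for related hidden-direction problems at low signal-to-noise ratio, through the total communication of a distributed protocol. Sherstov and Storozhenko [18] prove tight two-party bounds for rank problems. Chattopadhyay et al. [6] give topology-dependent bounds based on cuts.

Two earlier ideas underlie our auxiliary procedure: learning the likely queries of a party, due to Barak and Mahmoody [2], and the density-restoring partitions of Göös et al. [10]. We apply them to subspaces, in a form that can be nested.

## 3 Model and problem definitions

### 3.1 Network model

The network is a graph with $n\ge2$ nodes and treewidth at most $w\ge1$. Trees have treewidth 1 and rings have treewidth 2. Every node holds one value. Nodes know the graph, and may use shared and private random seeds that are independent of the data.

**Definition 1** (*Protocol and load*) A protocol consists of $T$ steps. In each step a prescribed node sends a message, possibly empty, to a prescribed neighbor. The message is any function of the sender's value, its seeds and the messages it has received. At the end, a designated node produces an output.

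A node's *history* is the sequence of messages it sent and received, including the empty ones. The protocol has *load* $B$ if, for every choice of seeds, each node has at most $2^B$ possible histories.

Empty messages let nodes decide adaptively when and with whom to talk. Thus $R$ rounds of gossip over $E$ links form a protocol with $2RE$ steps. An asynchronous algorithm under a round-robin scheduler also takes this form.

If every node exchanges at most $b$ bits, the load is $O(b\log T)$, where the logarithm accounts for timing. If message lengths are fixed in advance, the load is at most $b$.

Throughout, $N\ge\max(n,T,d)$ and $\ell=\ln N$. The letters $c$ and $C$ denote small and large positive absolute constants.

### 3.2 The clustering problem

Let $C_0$ be a large absolute constant, and put
$$\gamma=C_0\ell,\qquad \sigma=\ell^{-2},\qquad \lambda=\sqrt{1-\sigma^2}.$$

**Definition 2** (*Mixtures*) For a unit vector $v\in\mathbb R^d$ and a spacing $\delta\in[1/(4\gamma),2/\gamma]$, let $\mathcal M(v,\delta)$ be the mixture of the Gaussians
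$$\mathcal N(i\delta v,\ I-\lambda^2vv^T),\qquad i\in\mathbb Z,\quad |i|\le\lceil6\gamma\sqrt\ell\rceil,$$
with weights proportional to $\exp(-(i\delta)^2/(2\lambda^2))$.

There are $O(\ell^{3/2})$ components. Along $v$, each has standard deviation $\sigma$, so consecutive components are $\Theta(\ell)$ standard deviations apart.

We consider two modest tasks. In *detection*, the output says whether the values come from a mixture or from $\mathcal N(0,I)$. In *estimation*, the output is a unit vector $\hat v$ that should correlate with $v$. Approximating any nonzero component mean to within half its length gives such a vector.

**Theorem 1** *For all sufficiently large $d$ and all $N\ge d$, there is a distribution over pairs $(v,\delta)$ with the following property. Consider any protocol with $n,T\le N$ and*
$$w\le\frac{cd}{\log^5N},\qquad B\le\frac{cd^2}{w\log^6N}.$$
*Draw $(v,\delta)$, and give the nodes independent values from $\mathcal M(v,\delta)$. Then:*

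1. *The protocol's acceptance probability is within $0.01$ of its acceptance probability on independent $\mathcal N(0,I)$ values.*
2. *If it outputs a unit vector $\hat v$, then $|\langle\hat v,v\rangle|\ge0.1$ with probability at most $0.01$.*

## 4 Generic lower bound

Let $q$ be a prime, and let $\mu$ and $\pi$ be distributions on $\mathbb F_q^d$. Under the *null* law $Q$, the values are independent with law $\mu$. Under $P_s$, they are independent with law $\mu$ conditioned on $\langle x,s\rangle=0$. The *planted* law $P$ draws a secret $s\sim\pi$ and then uses $P_s$.

### 4.1 Example: parities

Take $q=2$, let $\mu$ be uniform, and let $\pi$ be uniform subject to $s_d=1$. The last coordinate of a value is its label. Under $P$ it is a hidden parity of the other coordinates, and under $Q$ it is a random bit.

The following protocol uses block elimination, as in [3]. Interaction lets it select a combination before transporting the full vectors.

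**Proposition 1** *For $2\le b\le d$, there are a tree of maximum degree 3 with at most $2(b+1)^{\lceil d/b\rceil}$ nodes and a protocol of load $O(b^2+d)$ that always accepts under $P$ and rejects with probability $1/2$ under $Q$. Each link carries three messages.*

*Proof* Divide the first $d-1$ coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. Take a complete $(b+1)$-ary tree of that height, and replace each branching by a binary tree with $b+1$ leaves.

A node at level $j$ of the original tree will hold the sum of a nonempty set of leaf values below it, and this sum will vanish on the first $j$ blocks. To obtain it, the node collects block $j$ of its children's vectors. These $b+1$ short vectors are linearly dependent. The node sends down a nonempty dependent subset whose sum is zero, and the selected full vectors are added on the way up. Each node participates in at most two levels.

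The root's sum vanishes outside the label, and its summands were chosen without reading labels. Its label is therefore 0 under $P$ and uniform under $Q$. The root accepts if the label is 0. □

With $b=\lceil\sqrt d\rceil$, load $O(d)$ and $2^{O(\sqrt d\log d)}$ nodes suffice. The same bounds suffice to learn $s$. Deleting coordinate $i$ gives a null instance exactly when $s_i=1$, so one can test each $i$ on $O(\log d)$ separate subtrees. In contrast, a constant-pass streaming learner with $o(d^2)$ memory needs $2^{\Omega(d)}$ samples [15].

### 4.2 Instantiation requirements

**Definition 3** (*Spread*) A random subspace $W$ is *$\theta$-spread over* a fixed subspace $\Gamma$ if
$$\Pr(y_1,\dots,y_j\in W)\le\theta^j$$
whenever $y_1,\dots,y_j$ are linearly independent modulo $\Gamma$. When $\Gamma=0$ we just say $\theta$-spread.

Write $\hat\pi(z)=\mathbb E_s e^{2\pi i\langle z,s\rangle/q}$, and for a subspace $H$ let $\operatorname{err}(H)=\sum_{z\in H\setminus0}|\hat\pi(z)|$. Orthogonality of characters gives
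$$\big|q^{\dim H}\pi(H^\perp)-1\big|\le\operatorname{err}(H).\tag{1}$$

Let $\varepsilon=N^{-10}$. The requirements involve two parameters, $p_0$ and $\kappa$, and we write $p=p_0e^\kappa$.

**R1** For all $x$ and $s$, we have $\mu(x)\le p_0$ and $\mu(s^\perp)\ge1/q$. Moreover, $p\le\varepsilon$.

**R2** Every $p$-spread random subspace $H$ of dimension at most $\kappa/\ln q$ satisfies $\mathbb E\operatorname{err}(H)\le\varepsilon$.

**Theorem 2** *Assume R1 and R2, and consider a protocol with $n,T\le N$ and*
$$(w\log q+\log N)\log n\le c\kappa,\qquad B\le\frac{c\kappa^2}{w\log^2n\,\log q}.$$

1. *Its acceptance probabilities under $P$ and $Q$ differ by $O(1/N)$.*
2. *If its output is always a set $S\subseteq\mathbb F_q^d$ with $\pi(S)\le\beta$, then $P(s\in S)\le2e^\kappa\beta+O(1/N)$.*

For parities, take $p_0=2^{-d}$ and $\kappa=d/4$. Here $\operatorname{err}(H)$ is the indicator of $e_d\in H$, so both requirements hold when $\log N\le cd$. On trees with $\log n\log N\le cd$, detection therefore requires load $\Omega(d^2/\log^2n)$. For $b\ge C\sqrt d\log d$, Proposition 1 matches this within a factor $O(\log^2d)$.

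## 5 Gaussian clustering

### 5.1 Instantiating the generic bound

We may assume $\ell^5\le cd$, since otherwise Theorem 1 is vacuous.

The *discrete Gaussian of width $a$* gives $z\in\mathbb Z^d$ probability proportional to $e^{-|z|^2/(2a^2)}$. We use three standard consequences of Poisson summation. Its Fourier transform is nonnegative. A Gaussian sum over a shifted lattice is largest at shift zero. Its projection on any unit vector exceeds $ar$ in absolute value with probability at most $2e^{-r^2/2}$.

Let $C_1$ be a large constant, chosen before $C_0$, and put
$$\Theta=e^{\ell^2},\qquad \tau=\Theta^2,\qquad D=\tau\sqrt d/C_1,\qquad J=\lceil\log_2\Theta\rceil.$$
Choose a prime $q\in[D^J,2D^J]$, so that $\log q=O(\ell^4)$, and put $\alpha=\gamma q/(\tau\sqrt d)$. Let $\mu$ and $\pi$ be the discrete Gaussians of widths $\tau$ and $\alpha$, reduced modulo $q$. Set $p_0=\tau^{-d}$ and $\kappa=d/1000$.

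Requirement R1 holds. Each coordinate of $\mu$ has point probabilities at most $2/(\tau\sqrt{2\pi})\le1/\tau$. Also $q\mu(s^\perp)=\sum_{j\in\mathbb F_q}\hat\mu(js)\ge1$, and $p\le(e/\tau)^d\le\varepsilon$.

The next two lemmas are proved in Appendices A and B.

**Lemma 1** (Smoothing) *Requirement R2 holds.*

A node *converts* its value $x\in\mathbb F_q^d$ as follows. It draws $z$ from the discrete Gaussian of width $\tau$, conditioned on $z\equiv x\pmod q$. It then outputs $\lambda z/\tau+\sigma g$, where $g\sim\mathcal N(0,I)$.

**Lemma 2** (Conversion) *Under $Q$, a converted value is within $N^{-3}$ of $\mathcal N(0,I)$ in total variation. An integer vector $s$ from the discrete Gaussian of width $\alpha$ is, with probability $1-o(1)$ as $d\to\infty$,* good *in the following sense: $\alpha\sqrt d/2\le|s|\le2\alpha\sqrt d$, and under $P_s$ a converted value is within $N^{-3}$ of*
$$\mathcal M\big(s/|s|,\ \lambda q/(\tau|s|)\big).$$

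*Proof of Theorem 1* Draw $(v,\delta)$ by conditioning $s$ to be good. Given a protocol for real values, let every node first convert its value and then run that protocol. This does not increase the load. By Lemma 2, the resulting experiments are within $o(1)$ in total variation of those in Theorem 1. Since $\log q=O(\ell^4)$, Theorem 2 applies, and part 1 follows.

For part 2, let $S$ consist of the residues of those good $s$ with $|\langle\hat v,s\rangle|\ge|s|/10$. Good vectors have norm below $q/2$. So an integer vector with residue in $S$ either has projection at least $\alpha\sqrt d/20$ on $\pm\hat v$, or has a coordinate of magnitude at least $q/2$. The tail bound gives $\pi(S)\le3e^{-d/800}$. Theorem 2 now bounds the success probability by $6e^{d/1000-d/800}+o(1)=o(1)$. □

### 5.2 Forwarding raw data

**Proposition 2** *For sufficiently large $d$, on any connected network with $n\ge Cd\log N$, load $O(d^2\log^2N)$ suffices for both tasks. With probability at least $0.99$, detection is correct and, on any mixture from Definition 2, $\langle\hat v,v\rangle^2>0.99$.*

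*Proof* Collect $\lceil Cd\log N\rceil$ values along a subtree rooted at the output node. Clip coordinates to $[-N,N]$ and round them to precision $N^{-3}$. Take an $N^{-3}$-net of pairs $(u,\delta')$, which has size $N^{O(d)}$. For each pair, count the values $y$ for which $\langle u,y\rangle$ is within $\delta'/20$ of $\delta'\mathbb Z$.

For the net point nearest the true parameters, this event has probability at least $0.9$, because $\delta/\sigma\to\infty$. Under $\mathcal N(0,I)$, or when $\langle u,v\rangle^2\le0.99$, the unrounded projection is a mixture of normal laws with variance at least $0.01$. Since $\delta'\to0$, the event then has probability at most $0.2$.

Report a mixture, with direction $u$, if some pair captures half the values. Hoeffding's inequality and a union bound over the net complete the proof. □

## 6 Proof of the generic bound

It suffices to treat deterministic protocols, by averaging over seeds. We prepend $n$ steps in which the nodes read their values one at a time. From now on $T\le2N$ counts all steps, and each step has one *active* node, the reader or the sender.

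Section 6.1 attaches auxiliary information to parts of the network. Section 6.2 studies it under the null law, and Sect. 6.3 transfers the conclusions to the planted law.

### 6.1 Pieces and auxiliary views

A graph of treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ whose bags contain at most $w'=3w+3$ nodes [4]. Assign each node to the highest bag containing it. The nodes assigned to one bag form a *leaf piece*. The nodes assigned to a bag and its descendants form an *internal piece*. Every link leaving an internal piece has its outer endpoint in that bag.

Discard empty pieces, and identify a piece that has one child with that child. We obtain a hierarchy of depth at most $L=O(\log n)$, with $L\ge3$, such that:

- There are at most $n$ internal pieces, each the disjoint union of at most three children.
- A leaf piece has at most $w'$ nodes.
- An internal piece has at most $2^{w'B}$ possible transcripts on its boundary links.

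Define
$$m=\Big\lfloor\frac{\kappa}{100L\ln q}\Big\rfloor,\quad \Delta=\frac{\kappa}{100L},\quad M=4Lm,\quad \theta_j=p_0\,(Tq^{6m}e^\Delta)^j.$$
Then $M\le\kappa/\ln q$. For small enough $c$, the hypotheses of Theorem 2 give
$$w'\le m,\qquad (T+1)q^{2M}\theta_{2L+1}\le p,\qquad 2^{w'B+m+2}e^{-\Delta m/2}\le\varepsilon.\tag{2}$$

After step $t$, each piece $U$ has a *view* $V_U^t$. The view includes all messages that have crossed its boundary. It determines a subspace $\Gamma_U^t$, initially zero, and a count $a_U^t\le m$.

The view of a leaf also includes the values its nodes have read. Their span is $\Gamma_U^t$, and their number is $a_U^t$.

For an internal piece, let $G_U^t$ be the sum of its children's subspaces. Its view also includes answers to questions about $G_U^t$. These are produced by Algorithm 1, which runs after each step, for children before parents. We set $a_U^t=\dim\Gamma_U^t$. The procedure exists only in the analysis, and it always computes probabilities under $Q$.

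> **Algorithm 1:** Auxiliary update of an internal piece $U$ of height $h$
>
> 1. Append the current message to the view if it crosses the boundary.
> 2. While $U$ is not frozen and some subspace $Y\supsetneq\Gamma_U$ satisfies
> $$Q(Y\subseteq G_U^t\mid\text{current view})>\theta_{2h}^{\,\dim Y-\dim\Gamma_U}:$$
>    - Take the first such $Y$ in a fixed order, and append the answer to "is $Y\subseteq G_U^t$?"
>    - If the answer is yes and $\dim Y\le m$, set $\Gamma_U\leftarrow Y$.
>    - If the answer is yes and $\dim Y>m$, *freeze* $U$ permanently.

The loop terminates, because no question is repeated within a step. All subspaces grow with time, and $\Gamma_U^t\subseteq G_U^t$. The children's views determine the parent's view. By the stopping condition, if $U$ is not frozen, then
$$\text{given }V_U^t,\quad G_U^t\text{ is }\theta_{2h}\text{-spread over }\Gamma_U^t\text{ under }Q.\tag{3}$$

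For a possible view $V$ of $U$, let $X(V)$ be the set of assignments of values to $U$ that occur together with $V$.

**Lemma 3** (Cut and paste) *Suppose two inputs give $U$ the same view at time $t$. Combine the first input's values in $U$ with the second input's values outside $U$. Up to time $t$, the resulting execution agrees with the first inside $U$ and with the second outside $U$. This includes the views of pieces contained in $U$ and disjoint from $U$, respectively.*

*Proof* By induction on steps, both sides receive the same messages as in their original executions. A piece's questions depend only on its view, and its answers depend only on its children's views. Induction on height gives the claim for views. □

We use two consequences. First, given the views of $U$ and of any pieces disjoint from it, the values in $U$ have, under $Q$, their original law conditioned on $X(V_U^t)$. Second, for a partition of the network into pieces, each possible joint view corresponds to the product of the sets $X(\cdot)$.

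### 6.2 The null execution

All probabilities in this subsection are under $Q$.

**Lemma 4** (Adding spread subspaces) *Let $H_0$ be fixed, and let $H_i=H_{i-1}+W_i$ for $1\le i\le r$, with $\dim H_r\le e$. Suppose the past before step $i$ determines $H_{i-1}$ and a subspace $\Gamma_i\subseteq H_{i-1}\cap W_i$. Suppose also that, given this past, $W_i$ is $\theta$-spread over $\Gamma_i$. Then:*

1. *$H_r$ is $rq^{2e}\theta$-spread over $H_0$.*
2. *With probability at least $1-rq^e\theta$, we have $W_i\cap H_{i-1}=\Gamma_i$ for all $i$.*

*Proof* Let $Y$ be spanned by $f$ vectors independent modulo $H_0$. We may assume $f\le e$.

Suppose $\dim(Y\cap H_i)$ exceeds $\dim(Y\cap H_{i-1})$ by $j$. Then there are $y_1,\dots,y_j\in Y$, independent modulo $H_{i-1}$, and $z_1,\dots,z_j\in H_{i-1}$, such that every $y_l-z_l$ lies in $W_i$. There are at most $q^{2ej}$ choices, so this has conditional probability at most $(q^{2e}\theta)^j$. For $Y\subseteq H_r$, the increments must sum to $f$, and there are at most $r^f$ such sequences. This proves part 1.

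Part 2 is a union bound over the vectors of $H_{i-1}\setminus\Gamma_i$. □

We next show that new constraints remain unpredictable at every height.

**Lemma 5** (Fresh constraints) *Let $U$ have height $h$. If the active node of step $t$ lies outside $U$, then $\Gamma_U^t=\Gamma_U^{t-1}$ and $X(V_U^t)=X(V_U^{t-1})$. Otherwise, given $V_U^{t-1}$, the subspace $\Gamma_U^t$ is $\theta_{2h+1}$-spread over $\Gamma_U^{t-1}$. This remains true given also the time-$(t-1)$ views of pieces disjoint from $U$.*

*Proof* The last sentence follows from Lemma 3. We prove the rest by induction on height.

If the active node is outside $U$, the children's subspaces do not change. An incoming message places no new condition on the values in $U$. Hence no question is asked.

For a leaf, a step adds at most one value $x$. A given $y\notin\Gamma_U^{t-1}$ enters the span only if $x\in\Gamma_U^{t-1}+\operatorname{span}(y)$. This has probability at most $q^mp_0\le\theta_1$.

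For a frozen piece there is nothing to prove. For any other internal piece, condition on $V_U^{t-1}$ and apply Lemma 4 with
$$H_0=\Gamma_U^{t-1},\qquad W_1=G_U^{t-1},\qquad W_2=\Gamma_A^t,$$
where $A$ is the child containing the active node. The past before the second step consists of the children's views at time $t-1$. The hypotheses hold with $\theta=\theta_{2h}$ and $e=3m$, by (3) and induction. So $G_U^t$, and hence its subspace $\Gamma_U^t$, is spread with parameter $2q^{6m}\theta_{2h}\le\theta_{2h+1}$. □

The following lemma is the only place where the load is used.

**Lemma 6** (Short lists) *An internal piece freezes with probability at most $\varepsilon$.*

*Proof* Let $U$ have height $h$, and write $\theta=\theta_{2h}$. By Lemmas 4 and 5, $G_U^T$ is spread with parameter $Tq^{6m}\theta_{2h-1}=e^{-\Delta}\theta$.

Fix a complete boundary transcript. Call a partial view $V$ a *hit* if it agrees with this transcript and ends with a yes answer. Let $f(V)$ be the dimension of the subspace in that last question, and put
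$$\phi(V)=\sqrt{Q(V)\,\theta^{f(V)}}.$$
The empty view counts as a hit, with $f=0$ and $\phi=1$.

From a hit $V$, follow the unique continuation that uses the fixed transcript and answers no to every question. Let $\rho_i$ be the probability of the partial view just before its $i$th question. Let $V_i$ be the hit obtained by answering yes there. Then
$$\rho_1\le Q(V),\qquad \rho_{i+1}\le\rho_i-Q(V_i),\qquad Q(V_i)>\rho_i\,\theta^{f(V_i)-f(V)}.$$
Consequently,
$$\sum_i\phi(V_i)\le\theta^{f(V)/2}\sum_i\frac{Q(V_i)}{\sqrt{\rho_i}}
\le2\theta^{f(V)/2}\sum_i\Big(\sqrt{\rho_i}-\sqrt{\rho_i-Q(V_i)}\Big)\le2\phi(V).$$
A view contains at most $m+1$ yes answers, so the sum of $\phi$ over all hits is at most $2^{m+2}$.

A hit $V$ certifies that a specific subspace of dimension $f(V)$ lies in $G_U^T$. Thus $Q(V)\le(e^{-\Delta}\theta)^{f(V)}$, which gives $Q(V)\le\phi(V)e^{-\Delta f(V)/2}$. A freezing hit has $f(V)>m$. Summing over these hits and over the $2^{w'B}$ transcripts, we obtain the claim from (2). □

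Fix a time $t$, and omit it from the notation. The *weight* of a piece is
$$\omega_U(s)=q^{a_U}\,\mathbf 1\{s\perp\Gamma_U\}.$$
For an internal piece, let $\Omega_U$ be the product of its children's weights.

The siblings of $U$ and of its ancestors are its *outer pieces*. There are at most $2L$ of them, and they partition the complement of $U$. Let $\omega_{\rm out}$ be the product of their weights, and let $\Gamma_{\rm out}$ be the sum of their subspaces.

Redraw the values in $U$, independently and conditioned on $X(V_U)$. This gives copies $G_U'$ and $\Omega_U'$. If $U$ is frozen, set instead $G_U'=\Gamma_U$ and $\Omega_U'=\omega_U$. With $s\sim\pi$ independent of the values, define
$$Z_0=\mathbb E_s[\omega_{\rm out}\omega_U],\qquad Z_1=\mathbb E_s[\omega_{\rm out}\Omega_U],\qquad Z_2=q^{-a_U}\mathbb E_s[\omega_{\rm out}\Omega_U\Omega_U'].$$

**Lemma 7** (Total weight) *For an internal piece, $\mathbb E_Q|Z_i-1|\le6\varepsilon$ for $i=0,1,2$. For a leaf, this holds for $Z_0$.*

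*Proof* Let $H=\Gamma_{\rm out}+G_U+G_U'$, which has dimension at most $2Lm+6m\le M$. Build $H$ by following the subspaces of the outer pieces and of the children through the execution, and then adding $G_U'$ in one more step. By Lemma 5 and (3), Lemma 4 applies with $\theta=\theta_{2L+1}$. By (2), $H$ is $p$-spread, and R2 gives $\mathbb E\operatorname{err}(H)\le\varepsilon$.

Call the outcome *regular* if all of the following hold:

- The values in each leaf are linearly independent, in both the original and the redrawn input.
- The subspaces of the outer pieces and the children form a direct sum.
- The redrawn children's subspaces form a direct sum.
- $G_U'\cap(\Gamma_{\rm out}+G_U)=\Gamma_U$.

The redrawn input also has law $Q$. By Lemma 4, the probability of an irregular outcome is at most
$$2nq^mp_0+(2T+1)q^M\theta\le5Tq^M\theta.$$

On a regular outcome, each $Z_i$ equals $q^{\dim H_i}\pi(H_i^\perp)$ for a subspace $H_i\subseteq H$. Then $|Z_i-1|\le\operatorname{err}(H)$ by (1). On any outcome, $|Z_i-1|\le q^M$, so irregular outcomes contribute at most $5p\le5\varepsilon$.

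For a leaf, use the same argument with $U$ in place of its children and without redrawing. □

### 6.3 The planted execution

We now show that $\omega_U$ nearly bounds the likelihood ratio of the view of $U$. Put $\eta=N^{-2}$. For an internal piece, let
$$\bar\Omega_U(s)=\mathbb E_Q[\Omega_U(s)\mid V_U].$$
The piece *raises an alarm* at time $t$ if $\bar\Omega_U(s)>(1+\eta)\omega_U(s)$. This depends only on its view and on the secret. Let $\nu(U)$ count the internal pieces contained in $U$, including $U$ itself if it is internal.

**Lemma 8** (Domination) *For every time $t$, possible view $V$ of $U$, and secret $s$,*
$$P_s\big(X(V),\text{ no alarm at time }t\text{ at or below }U\big)\le(1+\eta)^{\nu(U)}\,\omega_U(s)\,Q(X(V)).$$
*For an internal piece, if only alarms strictly below $U$ are excluded, the same holds with $\bar\Omega_U$ in place of $\omega_U$. Alarms are evaluated here using the incoming messages recorded in $V$.*

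*Proof* For a leaf, R1 bounds the likelihood ratio of each value $x$ by $q\mathbf 1\{x\perp s\}$.

For an internal piece, Lemma 3 expresses $X(V)$ as a disjoint union of products $\prod_AX(V_A)$. The union is over the possible tuples of children's views that induce $V$. Values are independent under both $P_s$ and $Q$. Applying the induction hypothesis to each factor and summing gives the bound
$$(1+\eta)^{\nu(U)-1}\,\bar\Omega_U(s)\,Q(X(V))$$
when alarms strictly below $U$ are excluded. If $U$ raises no alarm either, then $\bar\Omega_U\le(1+\eta)\omega_U$. □

Over any partition of the network into pieces, these factors multiply to at most $(1+\eta)^n\le1+2/N\le2$.

**Lemma 9** (Alarms are rare) *Under $P$, the probability that any alarm is ever raised is $O(N^{-4})$.*

*Proof* There is no alarm at time 0. Consider the first time $t$ with an alarm, and a minimal piece $U$ that raises one then.

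By Lemma 5, a piece that does not contain the active node keeps its previous $\omega$ and $\bar\Omega$. So $U$ contains the active node, and there is no alarm at time $t$ at or below any outer piece of $U$. By minimality, there is none strictly below $U$.

Apply Lemma 8 to $U$ and its outer pieces, and sum over their joint views. For fixed $(t,U)$, the probability of this situation is at most
$$2\,\mathbb E_Q\mathbb E_s\Big[\omega_{\rm out}\,\bar\Omega_U\,\mathbf 1\{\bar\Omega_U>(1+\eta)\omega_U\}\Big].\tag{4}$$

Frozen views contribute at most $2\,\mathbb E_Q[\mathbf 1_{\rm frozen}Z_1]\le14\varepsilon$, by Lemmas 6 and 7.

For the other views, note that $\omega_U=0$ implies $\bar\Omega_U=0$, because $\Gamma_U\subseteq G_U$. Where $\omega_U>0$, write $R=\bar\Omega_U/\omega_U$. We have
$$R\,\mathbf 1\{R>1+\eta\}\le2\eta^{-2}(R-1)^2.$$
Given the views of $U$ and its outer pieces, $\Omega_U$ and $\Omega_U'$ are independent, and each has mean $\bar\Omega_U$. Therefore
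$$\mathbb E_Q\mathbb E_s\big[\mathbf 1_{\rm unfrozen}\,\omega_{\rm out}\omega_U(R-1)^2\big]
=\mathbb E_Q\big[\mathbf 1_{\rm unfrozen}(Z_2-2Z_1+Z_0)\big]\le24\varepsilon.$$

Thus (4) is $O(\varepsilon/\eta^2)=O(N^{-6})$. There are at most $2N^2$ pairs $(t,U)$. □

*Proof of Theorem 2* Let $U$ be the leaf containing the output node. Its final view determines the output. Apply Lemma 8 to $U$ and its outer pieces, and then use Lemmas 9 and 7:
$$P(\text{accept})\le O(N^{-4})+(1+2/N)\,\mathbb E_Q[\mathbf 1_{\rm accept}Z_0]\le Q(\text{accept})+O(1/N).$$
The same holds for rejection, which proves part 1.

Since $\omega_{\rm out}\omega_U\le q^M\le e^\kappa$, the same domination gives
$$P(s\in S)\le O(N^{-4})+2\,\mathbb E_Q\mathbb E_s[\omega_{\rm out}\omega_U\mathbf 1\{s\in S\}]\le O(N^{-4})+2e^\kappa\beta.\qquad\square$$

## 7 Conclusion

On networks of constant treewidth, with polynomially many nodes and steps, clustering a few well-separated Gaussians can cost some node nearly $d^2$ bits. This holds however the nodes interact, and it is within polylogarithmic factors of the cost of forwarding raw values. Interaction does help for parities, and on trees the generic bound determines by how much, up to logarithmic factors in $d$, over the range given in Sect. 4.2. We leave open whether the clustering bound holds for a constant number of components.

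## Appendix A: Smoothing

We use the reverse Minkowski theorem [17] in the following form. If every sublattice of a lattice $\Lambda\subset\mathbb R^d$ has determinant at least 1, then
$$\sum_{z\in\Lambda\setminus0}e^{-\pi t_0^2|z|^2}\le\tfrac12,\qquad t_0=10(\log_2d+2).$$

*Proof of Lemma 1* Let $H$ be $p$-spread, of dimension at most $M_0=\lfloor\kappa/\ln q\rfloor$. Then $1\le M_0\le d/4$, $q^{M_0}\le e^d$, and $p\le(e/\tau)^d$. Let $\Lambda_H$ be the lattice of integer vectors whose residues lie in $H$. Call $H$ *bad* if, for some $j$, $\Lambda_H$ has a sublattice of rank $j$ and determinant less than $D^j$.

**Subspaces that are not bad.** Poisson summation gives
$$\operatorname{err}(H)\le\sum_{z\in\Lambda_H\setminus0}e^{-2\pi^2\alpha^2|z|^2/q^2}=\sum_{z\in\Lambda_H\setminus0}e^{-A|z/D|^2},\qquad A=2\pi^2\gamma^2/C_1^2.$$
For large $C_0$, we have $A\ge\pi t_0^2+10\ell$. If $H$ is not bad, the theorem applies to $\Lambda_H/D$, and every nonzero vector of that lattice has norm at least 1. Hence $\operatorname{err}(H)\le\varepsilon/2$.

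In all cases $\operatorname{err}(H)\le e^d$, and $e^{-d}\le\varepsilon/2$. It therefore suffices to show that $H$ is bad with probability at most $e^{-2d}$.

**A witness for a bad subspace.** Take a violating sublattice of minimal rank $j$. Let $b_1,\dots,b_j$ be a Korkin–Zolotarev basis, with Gram–Schmidt lengths $r_1,\dots,r_j$. That is, the basis is size-reduced, and each Gram–Schmidt vector is shortest in the corresponding projected lattice.

Such a basis satisfies $r_l\le\Theta r_{l'}$ for $l\le l'$ (see [14]). To verify this, let $A_l$ be the mean of $\ln r_l,\dots,\ln r_{l'}$. Minkowski's theorem gives $\ln r_l\le A_l+\frac12\ln d$. Hence $A_l-A_{l+1}\le\ln d/(2(l'-l))$. Summing yields
$$\ln(r_l/r_{l'})\le\tfrac12(2+\ln d)\ln d\le\ell^2.$$

If $j\ge2$, minimality gives $r_1\ge D>r_j$, so every $r_l$ lies in $[D/\Theta,\Theta D]$. If $j=1$, then $r_1<D$. Let $\bar r_l$ be the least power of two that is at least $\max(r_l,D/\Theta)$. In both cases,
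$$\sqrt d\le D/\Theta\le\bar r_l\le2\Theta D,\qquad \prod_l\bar r_l\le(2D)^j,\qquad |b_l|\le R:=\sqrt d\,\Theta D<q/4.$$

Call $l$ *free* if $b_l$ is independent of its predecessors modulo $q$. Let $i\le M_0$ be the number of free indices. All maximal minors of the basis matrix are divisible by $q^{j-i}$, so the sublattice has determinant at least $q^{j-i}$. Since $q\ge D^J$, this forces $j-i<j/J$. In particular $j\le2i$ and $\Theta^{j-i}\le2^j$. It follows that
$$\prod_{l\text{ free}}\bar r_l\le(2D)^j(\Theta/D)^{j-i}\le(16D)^i.\tag{5}$$

**Counting witnesses.** Fix $j$, the free indices and the numbers $\bar r_l$, and choose the vectors in order.

A vector that is not free is determined by its residue, so it has at most $q^{M_0}$ choices.

A free vector has norm at most $R$ and lies within $\bar r_l$ of the span of its predecessors. The unit cubes centered at such integer points fit in the product of an $(l-1)$-dimensional ball of radius $2R$ and a $(d-l+1)$-dimensional ball of radius $2\bar r_l$. The unit ball in dimension $f$ has volume at most $(2\pi e/f)^{f/2}$, and $l\le2M_0\le d/2$. So there are at most $q^{2M_0}(12\bar r_l/\sqrt d)^d$ choices.

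Each $\bar r_l$ has at most $q$ possible values. Including the choices of $j$ and the free indices, (5) bounds the number of witnesses with $i$ free vectors by
$$e^{9di}\,(192\,\tau/C_1)^{di}.$$
The free vectors of a given witness all lie in $H$ with probability at most $p^i$. Thus
$$\Pr(H\text{ is bad})\le\sum_{i\ge1}(192e^{10}/C_1)^{di}\le e^{-2d}$$
for large $C_1$. □

## Appendix B: Conversion to Gaussian mixtures

*Proof of Lemma 2* The integer vector $z$ used in the conversion has a discrete Gaussian law on a lattice $\Lambda$. Under $Q$, this is $\mathbb Z^d$. Under $P_s$, it is $\{z:\langle z,s\rangle\equiv0\pmod q\}$.

Let $\varphi$ be the standard normal density, and let $\Lambda^*$ be the dual lattice. The identity
$$|u|^2+|y-\lambda u|^2/\sigma^2=|y|^2+|u-\lambda y|^2/\sigma^2,$$
followed by Poisson summation, shows that the converted value has density proportional to
$$\varphi(y)\sum_{\xi\in\Lambda^*}e^{-2\pi^2\sigma^2\tau^2|\xi|^2}\cos(2\pi\lambda\tau\langle\xi,y\rangle).\tag{6}$$
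For $\Lambda=\mathbb Z^d$, the nonzero terms of the sum total at most $N^{-5}$ in absolute value. This proves the claim for $Q$.

**Typical secrets.** The bounds on $|s|$ hold with probability $1-o(1)$ by Chebyshev's inequality. We also require that, for every integer $j$ with $q/\alpha\le|j|<q/2$, the vector $js/q$ is farther than $1/8$ from $\mathbb Z^d$.

For such $j$, Poisson summation gives $\mathbb E\cos(2\pi js_1/q)\le0.01$. Each coordinate of $js/q$ is therefore within $1/8$ of an integer with probability at most $0.6$. The requirement fails with probability at most $q\,(0.6)^d=o(1)$.

Fix an $s$ with both properties. Every vector of $\Lambda^*$ is uniquely of the form $js/q+u$, with $|j|<q/2$ and $u\in\mathbb Z^d$. We claim that its norm is at least $1/(40\sqrt d)$ whenever $u\ne0$:

- If $|j|\ge q/\alpha$, this follows from the requirement.
- If $|j|\le q/(4\alpha\sqrt d)$, then $|js/q|\le1/2$.
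- Otherwise, multiply $j$ by $\lceil q/(\alpha|j|)\rceil\le5\sqrt d$, which brings it into the first case.

Since $\Lambda^*$ consists of $q$ cosets of $\mathbb Z^d$, the terms with $u\ne0$ contribute at most
$$2q\exp\big(-\pi^2\sigma^2\tau^2/(1600d)\big)\le N^{-5}$$
to the sum in (6).

**The remaining terms.** Put $v=s/|s|$ and $\gamma_s=\tau|s|/q\in[\gamma/2,2\gamma]$. Extending the terms with $u=0$ to all integers $j$ changes the sum by at most $N^{-5}$. The resulting expression is
$$\varphi(y)\sum_{j\in\mathbb Z}e^{-2\pi^2\sigma^2\gamma_s^2j^2}\cos(2\pi\lambda\gamma_sj\langle v,y\rangle).$$
Its integral is $\sum_je^{-2\pi^2\gamma_s^2j^2}\ge1$. After normalization, it is therefore within $O(N^{-5})$ of the true law in total variation.

By the one-dimensional case of (6), this normalized law is standard normal on $v^\perp$. Its component along $v$ is independent and equals $\lambda i/\gamma_s+\sigma g$, where $i$ is a discrete Gaussian of width $\gamma_s$ and $g$ is standard normal.

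Finally, $|i|>6\gamma\sqrt\ell$ has probability at most $2N^{-9/2}$. Truncating as in Definition 2 leaves $\mathcal M(v,\lambda/\gamma_s)$, with total error below $N^{-3}$. □
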